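# Online Resource Allocation from the Training Loss Alone: Minimax Regret for One Job with an Unknown Concave Learning Curve

Claude

*Autonomous unpublished manuscript*

***Abstract*—A training job reports its loss, not the work that each machine contributed. Xu et al. scheduled such jobs on machines of unknown speed, and left both loss feedback and adversarial speeds open. We treat both for one job with an unknown concave, nondecreasing, Lipschitz learning curve and a budget at least proportional to the horizon $T$. The only feedback is the current utility plus Gaussian noise of known standard deviation $\sigma\le T^{3/2}$. With i.i.d. rates and a fixed number of machines, the minimax regret is $\tilde\Theta(\sqrt T+\sigma^{3/5}T^{1/10})$. This is $\tilde\Theta(T^{7/10})$ when accuracy is measured with constant noise. With obliviously adversarial rates, one of $M$ machines per slot and a slack budget, the minimax regret against the best machine is $\tilde\Theta(\min\{T,\sqrt{MT}(1+\sigma)^{1/3}\})$. For several budgeted jobs with a common time window and i.i.d. rates, sublinear regret is impossible. A $1-1/e$ fraction of the optimum is achievable, up to an additive term that is sublinear for $\sigma\le T$.**

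***Index Terms*—Multi-armed bandit, approximation jobs, training loss, minimax regret.**

## I. Introduction

A training job can be stopped at any time, and its value is roughly a concave function of the work it has received. Cluster schedulers such as SLAQ [2] and Optimus [3] therefore monitor each job's loss curve.

Machines also differ in price and speed, and their speeds fluctuate. Xu et al. [1] cast the choice of machines under a budget as a bandit problem and obtain $\tilde O(\sqrt T)$ regret for one job. They assume a known learning curve, i.i.d. rates, and a report of the work done by every machine used. They propose two next steps: adversarial rates (their Remark 1) and the training loss as feedback (their Section VII).

The second step changes the problem. The loss is one noisy number that reflects all past work through an unknown curve. When it improves more slowly, either the machine is slower or the curve has flattened. Each decision also moves the point on the curve at which all later measurements are taken.

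We determine what can be learned from this feedback. Throughout, the curve is concave, nondecreasing and Lipschitz, the noise level $\sigma$ is known, and budgets are at least proportional to $T$. Measuring accuracy with constant noise corresponds to $\sigma=T$. After reviewing related work in Section II and stating the model in Section III, we make these contributions:

- In Section IV we show that, for i.i.d. rates, fixed $M$ and $\sigma\le T^{3/2}$, the minimax regret is $\tilde\Theta(\sqrt T+\sigma^{3/5}T^{1/10})$. So the $\sqrt T$ rate of [1] survives up to $\sigma=T^{2/3}$ and no further, ignoring logarithms. At $\sigma=T$ the exponent is $7/10$, whereas $2/3$ is achievable for linear curves.
- In Section V we allow obliviously adversarial rates and compete with the best fixed allocation. For one machine per slot and a slack budget, our bounds match in $M$, $T$ and $\sigma$ up to logarithms. At $\sigma=T$ the exponent is $5/6$.
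- In Section VI we consider several jobs with a common window and i.i.d. rates. The best achievable fraction of the optimum, ignoring sublinear terms, lies between $1-1/e$ and $23/24$ when $\sigma\le T$. We do not close this gap.

## II. Related Work

Bandits with concave rewards and knapsacks [4], like [1], observe the outcome of each play and know the objective. Learning-NUM [5] has unknown concave utilities, but they apply to individual jobs rather than to accumulated work. Scheduling with progress bars [6] uses noisy progress reports to minimize completion times. We know of no regret bound for the feedback studied here.

In rotting [7] and rising [8] bandits, each arm moves along its own curve as it is played. Here all arms drive one hidden state, so our regret is a policy regret with unbounded memory. Without further structure such regret is linear [9]. Composite anonymous feedback [10] mixes the effects of different plays, but only over a bounded window.

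Several of our tools are borrowed. Randomizing the order of treatments is standard in switchback experiments [11], and semiparametric bandits use randomization to cancel a common confounder [12]. We also use bounded-influence averaging [13], barycentric spanners [14], phased elimination [15], implicit exploration with fixed share [16], and continuous greedy [18]. Hiding a gap behind a random process goes back to Dekel et al. [17], and the $\cos^2$ prior and Hellinger bounds are classical [19]. The new ingredients are an estimator that tolerates arbitrary kinks in the curve, and a random concave curve that masks the experiments of any adaptive scheduler.

## III. System Model and Problem Formulation

There is one job, $M\ge2$ machines and $T\ge2$ slots. In slot $t$, machine $i$ offers $\theta_i^t\in[0,1]$ units of work at price $p_i\in[0,1]$. The scheduler picks $a_t\in\{0,1\}^M$ with at most $u$ ones. Its total cost may never exceed the budget $B\ge\rho T$, where $\rho\in(0,1]$. The choice $u=M$ gives the single-job constraints of [1].

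The accumulated work is $X_t=\sum_{r\le t}\theta^r\cdot a_r$. After each slot, the scheduler sees only

$$Y_t=f(X_t)+\sigma\xi_t,\tag{1}$$

where the $\xi_t$ are independent standard Gaussians.

**Assumption 1.** *The curve $f$ is fixed in advance, concave, nondecreasing and 1-Lipschitz, with $f(0)=0$. The scheduler knows $T,\sigma,p,B,u$, but neither $f$ nor the rates.*

We call the right derivative $m(x)\in[0,1]$ of $f$ the *slope*. It is nonincreasing.

**Remark 1.** As in [1], utility is scaled as $f(X)=TF(X/T)$, where $F$ is the accuracy or the reduction in loss. Measuring $F$ with unit noise therefore means $\sigma=T$.

### A. Problem formulation

A *plan* is a point of
$$\mathcal P=\Big\{x\in[0,1]^M:\ \sum_i x_i\le u,\ p\cdot x\le B/T\Big\}.$$
To *run* $x$ in a slot is to draw a fresh action with mean $x$ and at most $u$ ones, for instance by systematic sampling. We study two rate models.

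- *I.i.d. rates.* The vectors $\theta^t$ are i.i.d. with mean $\theta$, and $X^*=T\max_{x\in\mathcal P}\theta\cdot x$. By Jensen's inequality, no scheduler has expected utility above $f(X^*)$.
- *Adversarial rates.* The vectors $\theta^t$ are arbitrary but fixed in advance, and $X^*=\max_{x\in\mathcal P}\sum_t\theta^t\cdot x$.

The *classical case* is $u=1$ and $B\ge T$. There the budget never binds.

### B. Objective and performance metrics

The regret is $\mathrm{Reg}_T=f(X^*)-\mathbb Ef(X_T)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. We write $C$ for a sufficiently large absolute constant. Constants hidden in the proofs of Lemmas 1 and 2 do not depend on $C$.

Our single-job upper bounds use two reductions. First, we divide work and utility by $u$, so that a slot yields at most one unit of work. This multiplies the regret bound by $u$.

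Second, we analyze each algorithm as if there were no budget, and halt it before it would overdraw. All its plans lie in $\mathcal P$. By Azuma's inequality, with probability $1-T^{-2}$ its cost by every time $t$ is at most $tB/T+u\sqrt{T\ln T}$. Halting thus adds $\tilde O(u^2\sqrt T/\rho)$ regret.

## IV. Online Optimization for a Single Job Case

In this section the rates are i.i.d. Let $x^*$ be an optimal plan, chosen to be a single machine in the classical case. Put $\mathrm{gap}(x)=\theta\cdot(x^*-x)$.

### A. Estimation of the service rates

An *epoch* compares two plans $b$ and $z$ over five segments of $n$ slots. Draw a uniform sign $s$. Run the plans $(z,b,z,z,z)$ if $s=1$, and $(z,z,z,b,z)$ if $s=-1$. With $\bar Y_r$ the average observation in segment $r$, set

$$Z=\frac sn\big(2\bar Y_3-\bar Y_1-\bar Y_5\big),\qquad V=H\sin(Z/H).\tag{2}$$

For a linear curve of slope $m$, the mean of $Z$ is $m\,\theta\cdot(b-z)$. For a concave curve, the random sign turns curvature into centered noise. The sine limits the influence of the few epochs that cross a large kink.

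### B. Algorithm design

**Algorithm 1: Crossover Elimination.** Start with $\mathcal S=\mathcal P$ and $\Lambda=2M$. In the classical case, let $\mathcal S$ be the $M$ single machines and $\Lambda=1$. Put $\Gamma=C\Lambda$. For $\Delta=1,\frac12,\frac14,\dots$, run the following *phase*.

1. Set $\nu=\max\{\Delta,(\Delta^2/M)^{1/3}\}$, $H=\Gamma\nu$, and
$$n=\big\lceil C\ln T\max\{\nu^{-2},(\sigma/\nu)^{2/3}\}\big\rceil,\qquad J=\big\lceil\Gamma^4M(\nu/\Delta)^2\ln T\big\rceil.$$
2. Choose $z,b_1,\dots,b_M\in\mathcal S$ such that every $x\in\mathcal S$ has a representation $x-z=\sum_k\lambda_k(x)(b_k-z)$ with $\sum_k|\lambda_k(x)|\le\Lambda$.
3. Run $J$ epochs. Epoch $e$ draws a uniform index $k_e$, compares $b_{k_e}$ with $z$, and returns $V_e$.
4. Set $\hat g_k=\frac MJ\sum_{e:k_e=k}V_e$ and $\hat g(x)=\sum_k\lambda_k(x)\hat g_k$.
5. Keep in $\mathcal S$ only the plans with $\hat g(x)\ge\max_{\mathcal S}\hat g-\Delta/4$.

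In the classical case, step 2 lists the surviving machines, with repetitions. In general it uses the following result [14]: polynomially many linear optimizations over a compact set find a basis of its span, inside the set, in which all its points have coefficients in $[-2,2]$. We apply this to $\mathcal S-z$ and pad with copies of $z$. Then $\hat g$ is affine and $\mathcal S$ remains a polytope, so the algorithm solves polynomially many linear programs.

### C. Main results

**Theorem 1.** *Suppose that Assumption 1 holds, the rates are i.i.d., $M\le T$ and $\sigma\le T^{3/2}$. Put $\Phi=\sigma^{3/5}T^{1/10}$ and $\kappa=T^{3/5}\sigma^{-2/5}$.*

*(i) Algorithm 1 respects the budget and has $\mathrm{Reg}_T=\tilde O\big(M^6(\sqrt T/\rho+\Phi)\big)$.*

*(ii) In the classical case, it has $\mathrm{Reg}_T=\tilde O\big(\sqrt{MT}+\sqrt M\,\Phi+M\sigma^{2/3}\big)$.*

*(iii) With unit prices, $B=T$ and $u\le2$, every scheduler has $\mathrm{Reg}_T=\Omega\big(\sqrt{MT}+\sqrt{\min\{M,\kappa\}}\,\Phi\big)$ on some instance.*

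For $M=2$, part (iii) covers $u=M$. Adding machines of rate zero extends its dependence on $T$ and $\sigma$ to every $M$ and $u$.

**Corollary 1.** *Under the same assumptions, with $M$ and $\rho$ fixed, the minimax regret is $\tilde\Theta(\sqrt T+\Phi)$. In the classical case with $\sigma=T\ge M^{15}$, it is $\tilde\Theta(\sqrt M\,T^{7/10})$.*

*1) Bandit analysis:* Let $m_0$ be the slope at the start of a phase. Call the phase *valid* if $x^*\in\mathcal S$ and $m_0\,\mathrm{gap}(x)\le\Delta$ for all $x\in\mathcal S$. The first phase is valid.

The next two lemmas concern a valid phase that ends by slot $T$. With $g_k=\theta\cdot(b_k-z)$, such a phase satisfies

$$m_0|g_k|\le\Delta\le\nu\le\Delta^{2/3}.\tag{3}$$

**Lemma 1.** *Condition on the history at the start of an epoch. Let $m$ be the current slope and $v$ its decrease during the epoch. Put $\bar v_k=\mathbb E[v\mid k]$ and $\bar v=\mathbb Ev$. Then*
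$$\mathbb E[V\mid k]=mg_k+O\Big(\frac\Delta\Gamma+\frac{\Delta\bar v}H+\bar v_k(|g_k|+\nu)\Big).$$

*Proof.* Fix $k$ and write $g=g_k$. Generate the work totals $W_b,W_z$ of the two interchangeable segments first, so that $s$ only decides their order. For $r=1,3,5$, let $L_{rj}$ be the accumulated work after slot $j$ of segment $r$, not counting segments 2 and 4. Then $Z=\mu+sc$, where

$$\mu=\frac1{n^2}\sum_j\big[f(L_{3j}+W_b)-f(L_{3j}+W_z)\big],$$
$$c=\frac1{n^2}\sum_j\big[f(L_{3j}+W_b)+f(L_{3j}+W_z)-f(L_{1j})-f(L_{5j}+W_b+W_z)\big]+\zeta,$$

and $\zeta$ is centered Gaussian with variance at most $6\sigma^2/n^3$. None of $\mu,c,v$ depends on $s$. Averaging over $s$ gives

$$\mathbb E[V\mid k]=\mathbb E\big[H\sin(\mu/H)\cos(c/H)\big].\tag{4}$$

Each of $W_b$, $W_z$, $L_{3j}-L_{1j}$ and $L_{5j}-L_{3j}$ is the work of $n$ independent slots, and the last three have equal means. Except with probability $T^{-10}$, all are within $n\nu$ of their means and $|\zeta|\le\nu$. The same applies to the copies introduced below. These exceptions affect (4) by $O(HT^{-10})$, which is $O(\Delta/\Gamma)$ because $J\le T$. We state the pathwise bounds outside them.

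Let $X$ be the work at the start of the epoch, and write $f(y)=f(X)+m(y-X)-\eta(y)$. The epoch covers a range of length at most $5n$, on which $\eta$ is nondecreasing and $v$-Lipschitz. With $\epsilon=(W_b-W_z)/n-g$, we have $|\epsilon|\le2\nu$ and

$$|\mu-m(g+\epsilon)|\le v(|g|+2\nu),\qquad |c|\le3\nu+10v.\tag{5}$$

The totals $W_b,W_z$ cancel from the linear part of $c$. So replacing them by other totals $W_b',W_z'$, with resulting values $c',v'$, gives

$$|c-c'|\le\frac{2\max\{v,v'\}}n\big(|W_b-W_b'|+|W_z-W_z'|\big).\tag{6}$$

We use (6) twice. First let $W_b',W_z'$ be independent copies. Then $|c-c'|\le8\nu(v+v')$, and $c'$ is independent of $\epsilon$. By (4) and (5),

$$\mathbb E[V\mid k]=\mathbb E\Big[H\sin\frac{m(g+\epsilon)}H\Big]\;\mathbb E\cos\frac cH+O\Big(\frac\Delta\Gamma+\bar v_k(|g|+\nu)\Big).\tag{7}$$

Next keep $W_z$, and draw $W_b'$ for a uniformly random index. Since $v,v'\le m$, (3) and (6) give $|c-c'|\le8\nu$. Hence $|c|\le11\nu+10v'$, where $\mathbb Ev'=\bar v$. The second factor in (7) is therefore $1-O(1/\Gamma+\bar v/H)$.

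For the first factor, $m\epsilon/H$ is a sum of $2n$ independent centered terms of size at most $1/(nH)$. The characteristic function of each term, evaluated at 1, has imaginary part at most $(nH)^{-3}/6$ in absolute value. Their product differs from the product of their real parts by at most the sum of these bounds. Thus
$$H\,|\mathbb E\sin(m\epsilon/H)|\le(nH)^{-2}\le\nu^2/\Gamma^2\le\Delta/\Gamma.$$
Also $\mathbb E\cos(m\epsilon/H)=1-O(1/\Gamma)$ and $H\sin(mg/H)=mg+O(\Delta/\Gamma)$. By the addition formula, the first factor is $mg+O(\Delta/\Gamma)$. Substituting both factors into (7) proves the lemma. □

**Lemma 2.** *With probability $1-O(T^{-3})$, the next phase is valid.*

*Proof.* Attach a subscript $e$ to the quantities of epoch $e$. The slope decreases satisfy $\sum_ev_e\le m_0$. For a random $y\in[0,1]$ we have $\mathbb Ee^{-y}\le e^{-\mathbb Ey/2}$. So, if $m_0>0$, the process $\exp\big(\sum_e(\bar v_e/2-v_e)/m_0\big)$ is a supermartingale. With probability $1-T^{-4}$,
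$$\sum_e\bar v_e\le m_0(2+8\ln T).$$
This also holds trivially if $m_0=0$.

Let $\bar m=\frac1J\sum_em_e$. Lemma 1, (3) and $\bar v_{e,k}\le M\bar v_e$ show that $\frac1J\sum_e\mathbb E[V_e\mid\text{past},k_e=k]$ differs from $\bar mg_k$ by
$$O\Big(\frac\Delta\Gamma+\frac{\Delta\ln T}{HJ}+\frac{M\nu\ln T}J\Big)=O(\Delta/\Gamma).$$
Here we used $M\nu^3\ge\Delta^2$, which gives $HJ\ge\Gamma^5\ln T$.

The variables $MV_e\mathbf 1[k_e=k]$ are bounded by $MH$ and have conditional variance at most $MH^2$. By Freedman's martingale inequality, with probability $1-T^{-4}$ their average is within
$$O\big(H\sqrt{M\ln T/J}+MH\ln T/J\big)=O(\Delta/\Gamma)$$
of the average of their conditional means. Take a union bound over $k$. For large $C$ we obtain
$$|\hat g(x)-\bar m\,\theta\cdot(x-z)|\le\Delta/8\qquad\text{for all }x\in\mathcal S.$$
Thus step 5 keeps $x^*$, and every survivor has $\bar m\,\mathrm{gap}(x)\le\Delta/2$. The slope at the start of the next phase is at most $\bar m$. □

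*Proof of Theorem 1(i) and (ii).* All phases are valid with probability $1-O(T^{-2})$. Let $x_t$ be the plan in slot $t$. Concavity gives $f(X^*)-f(X_T)\le m(X_T)(X^*-X_T)$. The difference $X^*-X_T$ equals $\sum_t\mathrm{gap}(x_t)$ plus a martingale of expected absolute value at most $\sqrt T$. The final slope is the smallest, so each slot of phase $\Delta$ contributes at most $\Delta$.

That phase has length
$$5nJ=\tilde O(\Lambda^4)\big(M\Delta^{-2}+M^{5/9}\sigma^{2/3}\Delta^{-10/9}+M\sigma^{2/3}\Delta^{-2/3}\big),$$
and at most $T$ of its slots are run. Observe that
$$\min\{T\Delta,M/\Delta\}\le\sqrt{MT},\qquad \min\{T\Delta,M^{5/9}\sigma^{2/3}\Delta^{-1/9}\}\le\sqrt M\,\Phi.$$
The second bound is a geometric mean with weights $1/10$ and $9/10$. There are $O(\log T)$ phases, so the regret is
$$\tilde O\big(\Lambda^4(\sqrt{MT}+\sqrt M\,\Phi+M\sigma^{2/3})\big).$$
This gives (ii). Part (i) follows from the reductions in Section III-B and $\sigma^{2/3}\le\Phi$. □

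*2) The masking argument:* The *affinity* of two distributions is $\int\sqrt{dP\,dQ}$. One minus the affinity is the squared Hellinger distance $h$. Shifting a Gaussian of variance $\sigma^2$ by $\delta$ gives $h\le\delta^2/(8\sigma^2)$.

Let $\phi_a(y)=a^{-1}\cos^2(\pi y/2a)$ on $[-a,a]$. Shifting this density by $\delta$ gives $h\le2\delta^2/a^2$, because the derivative of $\sqrt{\phi_a}$ has squared $L^2$ norm $\pi^2/(4a^2)$.

Let $T_i(t)$ count the uses of machine $i$ up to slot $t$, and put $T_i=T_i(T)$. With unit prices and $B=T$, we have $\sum_iT_i\le T$.

**Lemma 3.** *Let $P,Q_1,\dots,Q_M$ be laws of a record that is generated in boundedly many steps and includes the actions, with $\sum_iT_i\le T$. Let $h_{ij}$ be the squared Hellinger distance between the conditional laws of step $j$ under $P$ and $Q_i$. If $\sum_{i,j}h_{ij}\le M/1024$ holds $P$-almost surely, then $Q_i(T_i\le T/2)\ge1/4$ for some $i$.*

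*Proof.* Let $Q_i'$ follow $Q_i$ at step $j$ if $h_{i1}+\dots+h_{ij}\le1/128$, and follow $P$ otherwise. Backward induction, using $(1-h)(1-(a-h))\ge1-a$ for $0\le h\le a\le 1$, shows that $P$ and $Q_i'$ have affinity at least $1-1/128$. Their total variation distance is thus at most $1/8$.

The laws $Q_i'$ and $Q_i$ agree on $\{\sum_jh_{ij}\le1/128\}$. Therefore
$$Q_i(T_i\le T/2)\ge P(T_i\le T/2)-P\Big(\sum_jh_{ij}>\tfrac1{128}\Big)-\tfrac18.$$
At most one machine has $T_i>T/2$. Averaging over $i$ and applying Markov's inequality gives at least $\frac12-\frac18-\frac18$. □

*Proof of Theorem 1(iii).* Let $c_0>0$ be a small absolute constant.

For the first term, take $f(x)=x$ and Bernoulli rates. All means are $1/2$ under $P$, and $Q_i$ raises mean $i$ by $\Delta=c_0\min\{1,\sqrt{M/T}\}$. Include the rates of the machines used in the record. Then $\sum h_{ij}=O(T\Delta^2)$, and Lemma 3 gives regret at least $\Delta T/8$. This settles $\sigma\le1$.

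Now let $1\le\sigma\le T^{3/2}$. Set $n=T/\kappa\in[1,T]$ and
$$\Delta=c_0\sqrt{\min\{M,\kappa\}}\;\kappa^{-3/2},$$
so that $\Delta T\le n$. The rates are deterministic. They all equal $1/2$ under $P$, and $Q_i$ raises rate $i$ by $\Delta$. Put $U_t=\frac12\sum_iT_i(t)$, which grows by at most 1 per slot. Under $Q_i$ we have $X_t=U_t+\Delta T_i(t)$.

*The random curve.* Draw $\gamma_0,\gamma_1,\dots$ independently from $\phi_{1/(4T)}$. On $[0,T]$, define $f$ by $f(0)=0$, $f'(0)=1$ and
$$f''=-\frac1{4T}+\gamma_k\quad\text{on the cell }[kn,(k+1)n).\tag{8}$$
Extend it as a constant beyond $T$. Then Assumption 1 holds, and on $[0,T]$ we have $\frac12\le f'\le1$ and $|f''|\le1/(2T)$.

Draw $\gamma_k$ only when an action first makes $U_t\ge(k-1)n$, just before the observation. The coefficients $\gamma_0,\gamma_1$ are drawn at the start. Since $X_t\le U_t+n$, each observation depends only on coefficients already drawn.

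*Absorbing the signal.* The signal under $Q_i$ is
$$D_t^i=f(X_t)-f(U_t)=\int_0^{\Delta T_i(t)}f'(U_t+y)\,dy.$$
For $t'\le t$,
$$|D_t^i-D_{t'}^i|\le\Delta\big(T_i(t)-T_i(t')\big)+\frac{\Delta T_i(t')}{2T}(U_t-U_{t'}).\tag{9}$$
The right side depends only on the actions, and its sum over $i$ is at most $3\Delta(U_t-U_{t'})$.

Let $d_k$ be the value of $D_t^i$ at the last time $t\ge0$ with $U_t<(k-1)n$, and let $d_k=0$ for $k\le1$. This value is determined before $\gamma_k$ is drawn. For $y\in[0,1]$, define
$$\psi_i((k+y)n)=\tfrac{y^2}2d_k+\big(\tfrac12+y-y^2\big)d_{k-1}+\tfrac{(1-y)^2}2d_{k-2}.\tag{10}$$
The weights are nonnegative and sum to one. The function $\psi_i$ is continuously differentiable, with $\psi_i(0)=\psi_i'(0)=0$. Its second derivative on cell $k$ is
$$\delta_{ik}=(d_k-2d_{k-1}+d_{k-2})/n^2.$$

The record consists of the actions, the observations, and one number for each coefficient drawn. That number is $\gamma_k$ under $P$ and $\gamma_k+\delta_{ik}$ under $Q_i$. The scheduler never sees it, so recording it does not affect the actions.

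Under $Q_i$, the true coefficients can be recovered recursively from the record. If a recovered coefficient lies outside its support, the record is impossible under $Q_i$, and we let all later steps of $Q_i$ follow $P$.

*Comparing the laws.* Action steps have the same conditional law under $P$ and $Q_i$. Coefficient steps differ by the shift $\delta_{ik}$. Inserting the recorded numbers into (8) yields the curve $f+\psi_i$. So observation steps differ by the shift
$$f(X_t)-(f+\psi_i)(U_t)=D_t^i-\psi_i(U_t).$$

Consecutive values $d_k$ are taken at most $n+1$ apart in $U$. Those entering $\psi_i(U_t)$ are taken within $4n+1$ of $U_t$. By (9), summing over the hypotheses that remain possible,
$$\sum_i|\delta_{ik}|\le12\Delta/n,\qquad\sum_i|D_t^i-\psi_i(U_t)|\le15\Delta n.$$
There are at most $3\kappa$ coefficient steps and $T$ observations. Hence
$$\sum_{i,j}h_{ij}=O\Big(\kappa\frac{\Delta^2T^2}{n^2}+T\frac{\Delta^2n^2}{\sigma^2}\Big)=O(\Delta^2\kappa^3)=O(c_0^2M).$$

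So Lemma 3 applies. Under $Q_i$ the regret is pathwise at least $\frac12\Delta(T-T_i)$. Thus some $i$ and some fixed curve give regret at least $\Delta T/16$. Finally, $T\kappa^{-3/2}=\Phi$. □

*Discussion:* The exponent $7/10$ is caused by the unknown curvature. If $f$ is linear, (5) gives $|Z-mg|\le5\nu$ with high probability. We may then take $\nu=\Delta/\Gamma$, run one epoch per index, and set $\hat g_k=Z$. The same elimination argument yields regret $\tilde O(\sqrt T+\sigma^{2/3})$ for fixed $M$ and $\rho$.

## V. Online Optimization under Adversarial Service Rates

The feedback weights early work more heavily than late work, by unknown factors. The final utility weights all work equally. We remove this mismatch by controlling the regret on every suffix of the horizon.

### A. Algorithm design

Let $x^1,\dots,x^K$ be the vertices of $\mathcal P$. In the classical case, take the $K=M$ single machines. In general, $K$ can be exponential in $M$.

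**Algorithm 2.** Cut the horizon into $J=\lfloor T/n\rfloor$ blocks of $n=\lceil1+C\sigma^{2/3}\ln T\rceil$ slots. Keep three copies of the learner below. For $2\le e<J$, copy $e\bmod3$ picks the plan $k_e$ for block $e$. After block $e+1$, it receives the loss $(3-r_e)/4$, clipped to $[0,1]$, where
$$r_e=(\bar Y_{e+1}-\bar Y_{e-1})/n$$
and bars denote block averages. All other slots run $x^1$.

The learner is exponential weights with implicit exploration and fixed share [16]. Put $\alpha=\sqrt{\ln(KT)/(KJ)}$ and start from the uniform distribution $q$. In each round, draw $k_e\sim q$ and set $\tilde\ell(k)=\ell(k)\mathbf1[k=k_e]/(q(k)+\alpha)$. Multiply $q$ by $e^{-\alpha\tilde\ell}$, normalize, and mix in the uniform distribution with weight $1/T$.

### B. Performance

**Theorem 2.** *Under Assumption 1 and adversarial rates, Algorithm 2 respects the budget and has*
$$\mathrm{Reg}_T=\tilde O\big(u\sqrt{KT}(1+\sigma)^{1/3}+u^2\sqrt T/\rho\big).$$
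*In the classical case, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{MT}(1+\sigma)^{1/3}\})$. The lower bound holds even for $f(x)=x$.*

We need the following suffix form of the analysis in [16].

**Lemma 4.** *Consider at most $J\le T$ rounds, with losses in $[0,1]$ that may depend on earlier choices but not on the current one. With probability $1-T^{-2}$, the learner's regret on every suffix, against every arm, is $O(\sqrt{KJ\ln(KT)})$.*

*Proof.* We may assume $K\ln(KT)\le J$. Since $q(k)\ge1/(KT)$ always, telescoping $\ln q(k)$ over a suffix gives
$$\sum\big(\langle q,\tilde\ell\rangle-\tilde\ell(k)\big)\le\frac{\ln(KT)+2}\alpha+\frac\alpha2\sum\langle q,\tilde\ell^2\rangle.$$
In each round, $\ell(k_e)=\langle q,\tilde\ell\rangle+\alpha\|\tilde\ell\|_1$ and $\langle q,\tilde\ell^2\rangle\le\|\tilde\ell\|_1$.

The inequality $y/(1+y)\le\ln(1+y)$ gives $\mathbb Ee^{\alpha\tilde\ell(k)}\le e^{\alpha\ell(k)}$, conditionally on the past and the current losses. So, with probability $1-T^{-2}$, every suffix sum of $\tilde\ell(k)-\ell(k)$ is at most $\ln(KT^3)/\alpha$, for all $k$. Combining these facts bounds the regret by $O(\ln(KT)/\alpha+\alpha KJ+K\ln(KT))$. □

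*Proof of Theorem 2.* For the upper bound, we may assume $n\le T/3$. Draw in advance all the noise, and the action that each plan would produce in each slot. Let $W_e(k)$ be the work plan $k$ would do in block $e$, and let $k^*$ be optimal. With probability $1-O(1/T)$, the noise in every $r_e$ has size at most 1, and
$$\sum_{2\le e<J}W_e(k^*)\ge X^*-3n-O(\sqrt{T\ln T}).\tag{11}$$
Condition on such draws. Then $r_e\in[-1,3]$ whatever plans are chosen.

The plan for block $e+1$ uses only feedback from blocks before $e$. So $r_e=r_e(k_e)$ for a function $r_e(\cdot)$ that does not depend on the current choice. Lemma 4 therefore applies to each copy. With high probability, all suffix sums of $r_e(k^*)-r_e(k_e)$ are at most $R=O(\sqrt{KJ\ln(KT)})$.

Let $L_e$ be the work at the start of block $e$. Put $m_e=m(L_e+2n)$ and $v_e=m(L_e)-m_e$. Under either plan, the work levels in block $e+1$ lie in $[L_e,L_e+2n]$. Comparing both with doing no work in block $e$ gives
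$$n\big(r_e(k^*)-r_e(k_e)\big)\ge m_eW_e(k^*)-(m_e+v_e)W_e(k_e).$$
Since $W_e(k_e)=L_{e+1}-L_e\le n$,
$$\sum_ev_eW_e(k_e)\le\int_0^\infty\big[m((y-n)^+)-m(y+2n)\big]\,dy\le3n.$$

Thus all suffix sums of $m_e(W_e(k^*)-W_e(k_e))$ are at most $nR+3n$. Let $m^\dagger=m(X_T+2n)$. If $m^\dagger>0$, the weights $m^\dagger/m_e$ are nondecreasing and lie in $[0,1]$. Summation by parts gives
$$m^\dagger\sum_e\big(W_e(k^*)-W_e(k_e)\big)\le nR+3n,$$
and this is trivial if $m^\dagger=0$. By concavity, $f(X^*)-f(X_T)\le2n+m^\dagger(X^*-X_T)^+$. With (11), the regret is $\tilde O(\sqrt{KTn})$. The reductions in Section III-B complete the upper bound.

For the lower bound, the Bernoulli construction in Section IV handles $\sigma\le1$. A scheduler can always add noise, so it remains to treat $1\le\sigma\le T^{3/2}$.

Use blocks of length $n=\lceil\sigma^{2/3}\rceil$. Under $P$, every machine has rate $\frac12+\gamma_e$ in block $e$, where the $\gamma_e$ are independent with density $\phi_{1/4}$. Under $Q_i$, rate $i$ is larger by $\Delta=c_0\min\{1,\sqrt{Mn/T}\}$.

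At the start of each block, record a number. Let $D^i$ be the true work under $Q_i$ minus the work computed as if the recorded numbers were the $\gamma_e$ of $P$. We record $\gamma_e$ under $P$, and $\gamma_e+D^i/n$ under $Q_i$.

Suppose that the block has so far had $A\le n$ active slots, $A_i$ of them on machine $i$. Then its starting value $D^i$ has become
$$D^i(1-A/n)+\Delta A_i.$$
By induction, $D^i\ge0$ and $\sum_iD^i\le\Delta n$ at all times. Recorded numbers are shifted by $D^i/n$, and observations by $D^i$. Hence
$$\sum_{i,j}h_{ij}=O\big(\Delta^2T/n+\Delta^2Tn^2/\sigma^2\big)=O(c_0^2M).$$
Under $Q_i$, every slot not spent on machine $i$ loses at least $\Delta$. Lemma 3 gives regret at least $\Delta T/8$ for some fixed rate sequence. □

## VI. Resource Allocation for Multiple Jobs

Now $N$ jobs share the slots $1,\dots,T$. The rates are i.i.d., each machine serves at most one job per slot, and there is no parallelism limit. Job $j$ has a budget $B_j\ge\rho T$, a curve $f_j$ satisfying Assumption 1, and its own observations (1).

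A joint plan is a vector $x\ge0$ with $\sum_jx_{ij}\le1$ and $\sum_ip_ix_{ij}\le B_j/T$. It is run by giving machine $i$ to job $j$ with probability $x_{ij}$. The benchmark is $\mathrm{OPT}=\max_x\sum_jf_j(T\theta\cdot x_j)$, which bounds the expected utility of every scheduler.

### A. Algorithm design

**Algorithm 3** is continuous greedy [18] with estimated gradients. Put $\beta=\max\{T^{-1/4},\sigma^{1/4}T^{-3/8}\}$, $L=\lceil1/\beta\rceil$ and $n=\lceil T\beta^2\rceil$. Set $T_0=CMNT\beta\ln(NT)/\rho$ and $\tau=\lfloor(T-T_0)/L\rfloor$. Each of $L$ stages has two steps.

1. For each pair $(i,j)$ in turn, keep job $j$ idle for $n$ slots, run it on machine $i$ for $n$ slots, and keep it idle for $n$ more. Let $\hat w_{ij}$ be the second idle average minus the first, divided by $n$.
2. For $\tau$ slots, run a joint plan maximizing $\sum\hat w_{ij}x_{ij}$.

The algorithm halts before any budget would be overdrawn.

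### B. Performance

**Theorem 3.** *In this model, with $\sigma\le T^{3/2}$, Algorithm 3 has expected utility at least*
$$(1-1/e)\,\mathrm{OPT}-\tilde O\big(M^2N(T^{3/4}+\sigma^{1/4}T^{5/8})/\rho\big).$$
*For $M=N=2$ and $T$ divisible by 4, every scheduler earns at most $\frac{23}{24}\mathrm{OPT}$ on some instance with $\mathrm{OPT}=3T/2$. This holds even with known rates and $\sigma=0$.*

*Proof.* We may assume $T_0<T$, since $\mathrm{OPT}\le MT$. The reserve $T_0$ covers the time and cost of step 1 and the fluctuations in cost. So, with high probability, the algorithm does not halt early.

In a given stage, let $m_j^-,m_j^+$ be the initial and final slopes of job $j$, and put $v=\sum_j(m_j^--m_j^+)$. Both $n^{-1/2}$ and $\sigma n^{-3/2}$ are at most $\beta$. Hence, with high probability, $\hat w_{ij}$ is within $v+\tilde O(\beta)$ of both $m_j^-\theta_i$ and $m_j^+\theta_i$. The chosen plan $x$ and an optimal plan $x^*$ then satisfy
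$$\sum_jm_j^+\,\theta\cdot x_j\ge\sum_jm_j^-\,\theta\cdot x_j^*-2M\big(v+\tilde O(\beta)\big).$$

Let $G$ be the total utility at the start of the stage. By concavity and monotonicity, the sum on the right is at least $(\mathrm{OPT}-G)/T$. By Hoeffding's inequality, the stage therefore gains at least
$$\frac\tau T(\mathrm{OPT}-G)-2M\tau v-\tilde O(M\tau\beta+MN\sqrt\tau).$$
The values $v$ sum to at most $N$ over all stages. Iterating, the final shortfall is at most $e^{-\tau L/T}\mathrm{OPT}+\tilde O(MNT\beta)$. Since $\tau L\ge T-T_0-L$, the first claim follows.

For the second claim, take rates $(1,\frac12)$, unit prices and budgets $T$. One job has curve $x$ and the other has $\min\{x,T/2\}$, so $\mathrm{OPT}=3T/2$. The two assignments of curves are indistinguishable during the first $T/4$ slots. Some job receives the fast machine in at most $T/8$ of those slots in expectation. Give that job the linear curve.

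It has at most $7T/8$ fast slots in expectation and at most $T$ machine-slots in total, so it earns at most $15T/16$. The other job earns at most $T/2$. □

## VII. Conclusion and Future Works

For one job with a concave Lipschitz curve, noisy measurements of the training loss suffice to learn which machines to use. At constant measurement noise, the optimal regret exponent is $7/10$ for i.i.d. rates, and $5/6$ for adversarial rates in the classical case. These results are theoretical, and we report no simulations.

Outside the classical case, the optimal dependence on $M$ and the exact adversarial exponent remain open. So do the best ratio for several jobs and its extension to jobs that arrive over time.
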